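# Equilibrium Refinement without the Limit: The Unrolled Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum extensive-form games, the Nash equilibria are the solutions of one linear program that can be read off the game tree. Trembling-hand refinements are instead described as limits of linear programs with a vanishing parameter $\epsilon$, and how small $\epsilon$ must be depends on the payoffs. The one-sided quasi-perfect equilibrium (QPE) of Farina and Sandholm confines $\epsilon$ to the objective function. In this paper, we ask whether $\epsilon$ can be removed altogether, and we show that it can. We give one ordinary linear program, whose coefficients are, up to sign, $0$, $1$, and entries of the payoff matrix, such that every solution yields an exact one-sided QPE. The construction extends to two-sided QPE, extensive-form perfect equilibrium, normal-form proper equilibrium, and arbitrary trembling linear programs. It links several copies of the usual optimality conditions, and we determine how many it needs. For quasi-perfection the number is governed by the depth of the game. For extensive-form perfection it is linear in the size of the game, even at depth two. As a consequence, projected gradient descent with a constant step size converges geometrically to exact refined strategies.

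## 1 Introduction

A Nash equilibrium strategy need not take advantage of an opponent's mistakes. Trembling-hand refinements address this by forcing mistakes to occur with small probability and letting that probability vanish. The passage to the limit is a major source of difficulty in computing them. Consider the game in Figure 1, in which a machine picks a row and an imperfect opponent simultaneously picks a column.

| | left | right |
|---|---|---|
| top | $\theta$ | $1$ |
| bottom | $0$ | $2$ |

*Figure 1: Payoffs to the machine in a zero-sum game with parameter $\theta\in[0,1)$.*

Playing right is a mistake. When $\theta=0$, both rows are minimax strategies, and the refined choice is bottom. When $\theta>0$, the only minimax strategy is top. Yet if the opponent is forced to err with probability $\epsilon>\theta/(1+\theta)$, the machine plays bottom. So, no single value of $\epsilon$ is safe for all payoffs, even on this tree.

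Farina and Sandholm [6] classify refinements by where $\epsilon$ enters their linear program (LP). For extensive-form perfect equilibrium (EFPE) it enters the constraint matrix. For quasi-perfect equilibrium (QPE) it enters the right-hand side and the objective. For their one-sided QPE, in which the machine never trembles, it enters only the objective. They propose, as a rule of thumb, that computation gets easier along this list.

In this paper, we ask whether the list has one more step: *is there an LP for one-sided QPE in which $\epsilon$ appears nowhere?* Like the sequence-form LP for Nash equilibrium [23], it should be written down directly from the tree and be correct for all real payoffs. We construct such a program, which we call the *unrolled LP*. The construction also removes $\epsilon$ from the right-hand side and from the constraint matrix. It has an integer parameter $K$, its *order*, and consists of $K+1$ linked blocks. Table 1 lists the orders we obtain. Their optimality turns the rule of thumb into a theorem about this family of programs.

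| Refinement | Sufficient order | Order that can fail | Nonzero coefficients |
|---|---|---|---|
| One-sided QPE | $d_2$ | $d_2-1$ | $O(d_2N)$ |
| QPE | $d_1+d_2-1$ | $d_1+d_2-2$ | $O((d_1+d_2)N)$ |
| EFPE | $3n$ | $(n-10)/8$ | $O(nN)$ |
| Normal-form proper | less than $n$ | not studied | $O(nN+n^3)$ |

*Table 1: The tree has $N$ nodes and $n$ sequences, and Player $i$ acts at most $d_i$ times on any path. Player 1 is the machine.*

Earlier exact methods take one of three routes. Some pivot symbolically, or substitute an exponentially small $\epsilon$ computed from the encoding length of the payoffs [16, 4]. Ganzfried's recent algorithm for extensive-form proper equilibrium is of the latter kind [8]. Farina et al. [5] decrease $\epsilon$ until a basis-stability test succeeds. Miltersen and Sørensen [15] find proper strategies through a sequence of LPs, each built from the solutions of earlier ones. The unrolled LP is solved once, by any method, and needs neither a bound on the encoding length nor a stability test. To our knowledge it is the first polynomial-size formulation of these refinements with those properties.

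## 2 Extensive-form games

We consider finite two-player zero-sum games with perfect recall, in sequence form [23]. Player $i$ has a set $\Sigma_i$ of sequences, consisting of the empty sequence $\varnothing$ and all pairs $Ia$ of an information set and an action. The *parent* of $I$, and of each $Ia$, is the player's sequence leading to $I$. The length $|\sigma|$ is the number of the player's actions in $\sigma$. We let $n_i=|\Sigma_i|$, $n=n_1+n_2$, and $d_i=\max_{\sigma\in\Sigma_i}|\sigma|$, and we assume $d_i\ge1$.

A sequence-form strategy of Player 1 is a vector $x\ge0$ with $x[\varnothing]=1$ and $\sum_a x[Ia]=x[\mathrm{par}(I)]$ for every $I$. We write these equations as $F_1x=f_1$, and those of Player 2 as $F_2y=f_2$. Both matrices have full row rank. Player 1 maximizes the expected payoff $x^\top Ay$. The matrices $A,F_1,F_2$ have $O(N)$ nonzero entries.

A *behavioral* strategy specifies a distribution at every information set. A sequence-form strategy determines that distribution only where the parent sequence has positive probability.

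## 3 Refinements and their linear programs

**3.1 Perturbed games.** In the perturbed game $\Gamma(\epsilon)$, the players are restricted by $R_1(\epsilon)x\ge\ell_1(\epsilon)$ and $R_2(\epsilon)y\ge\ell_2(\epsilon)$. There is one inequality per sequence. The one for $\varnothing$ is $x[\varnothing]\ge0$, and for each player the others all take one of the forms
$$
x[\sigma]\ge0,\qquad x[\sigma]\ge\epsilon^{|\sigma|},\qquad x[\sigma]-\epsilon\,x[\mathrm{par}(\sigma)]\ge0 .
$$
Consider the limit points, in behavioral strategies, of Nash equilibria of $\Gamma(\epsilon)$ as $\epsilon\to0^+$.

- With the first form for Player 1 and the second for Player 2, they are one-sided QPEs [6, Lemma 1].
- With the second form for both players, they are QPEs [16].
- With the third form for both players, they are the EFPEs, defined with uniform trembles as in [6].

The *gap* of a profile in $\Gamma(\epsilon)$ is the sum of the amounts that the two players could gain by deviating within $\Gamma(\epsilon)$.

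**3.2 Trembling linear programs.** A *trembling LP* [5] is a program
$$
\max\ c(\epsilon)^\top z\quad\text{s.t.}\quad B(\epsilon)z=b(\epsilon),\qquad z[i]\ge0\ \ (i\in S),\tag{1}
$$
whose data are polynomials in $\epsilon$. Its optimality conditions are
$$
Bz=b,\qquad B^\top w-r=c,\qquad b^\top w=c^\top z,\qquad z[i],\,r[i]\ge0\ \ (i\in S).\tag{2}
$$
Here and throughout, $r[i]$ is fixed to zero for $i\notin S$.

Dualizing Player 2's problem in $\Gamma(\epsilon)$ gives a trembling LP in $z=(x,v,g,s_2)$:
$$
\begin{aligned}
\max\ \ & f_2^\top v+\ell_2^\top s_2\\
\text{s.t.}\ \ & F_1x=f_1,\quad g-R_1x=-\ell_1,\quad F_2^\top v+R_2^\top s_2-A^\top x=0,\quad g,s_2\ge0 .
\end{aligned}\tag{3}
$$
With dual variables $w=(u,s_1,y)$, conditions (2) become
$$
\begin{gathered}
F_1x=f_1,\qquad R_1x\ge\ell_1,\qquad A^\top x-F_2^\top v=R_2^\top s_2,\qquad s_2\ge0,\\
F_2y=f_2,\qquad R_2y\ge\ell_2,\qquad F_1^\top u-Ay=R_1^\top s_1,\qquad s_1\ge0,\\
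f_1^\top u-\ell_1^\top s_1=f_2^\top v+\ell_2^\top s_2 .
\end{gathered}\tag{4}
$$
The pairs $(x,y)$ in solutions of (4) are the equilibria of $\Gamma(\epsilon)$. They exist for all small $\epsilon>0$.

**3.3 A caveat: No bounded formulation exists.** One might hope to build an auxiliary game whose Nash equilibria are refined equilibria of the original one. Figure 1 rules this out if the construction and the translation of strategies are continuous.

**Proposition 1.** *For $\theta\in[0,1)$, let $Z_\theta\subseteq\mathbb R^k$ be a nonempty set defined by weak inequalities that are continuous in $(\theta,z)$. Suppose that a continuous map of $(\theta,z)$ sends each $z\in Z_\theta$ to a one-sided QPE strategy of the machine in Figure 1. Then $\inf_{z\in Z_\theta}\|z\|\to\infty$ as $\theta\to0^+$.*

Indeed, otherwise points of $Z_\theta$ would accumulate at a point of $Z_0$. By continuity that point would be sent to top, whereas at $\theta=0$ only bottom is a best response to a fully mixed strategy. A correct formulation must therefore let some of its variables grow.

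## 4 The unrolled linear program

**4.1 Definition and first properties.** We write $z^{(j)}$ for the coefficient of $\epsilon^j$ in $z$, and $\equiv$ for equality modulo $\epsilon^{K+1}$. A classical approach to perturbed problems is to expand the unknowns in powers of $\epsilon$ and compare coefficients [14]. It leads to the following notion.

**Definition 1** (Jet). *A $K$-jet is a triple $(z,w,r)$ of polynomial vectors of degree at most $K$ that satisfies the equations of (2) modulo $\epsilon^{K+1}$, and the inequalities of (2) for all small $\epsilon>0$.*

The equations are linear in the coefficients. The inequalities are not linear constraints: each says that the first nonzero coefficient of a polynomial is positive, which does not even define a closed set. We get around this by multiplying all unknowns by one unknown polynomial.

**Definition 2** (Unrolled LP). *The unknowns of $\mathcal L_K$ are the coefficients of a polynomial $t$ and of polynomial vectors $z,w,r$, all of degree at most $K$. The constraints are*
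$$
\begin{gathered}
t^{(0)}=1,\qquad Bz\equiv t\,b,\qquad B^\top w-r\equiv t\,c,\qquad b^\top w\equiv c^\top z,\\
z^{(j)}[i]\ge0,\qquad r^{(j)}[i]\ge0\qquad(i\in S,\ 0\le j\le K).
\end{gathered}
$$

Each congruence abbreviates $K+1$ blocks of linear equations, so $\mathcal L_K$ is an ordinary linear feasibility problem. For (3), it has $O((K+1)N)$ nonzero coefficients, each equal up to sign to $1$ or to an entry of $A$.

Requiring all coefficients to be nonnegative looks much stronger than Definition 1, but the multiplier makes up the difference.

**Lemma 1.** *If $(t,z,w,r)$ solves $\mathcal L_K$, then $(z,w,r)/t$, expanded in $\epsilon$ and truncated at degree $K$, is a $K$-jet. Each coordinate keeps its lowest-order term. Every $K$-jet arises in this way.*

All remaining proofs are in the appendix. Certifying positivity through a multiplier that makes coefficients nonnegative is an old idea, best known from Pólya's theorem [18]. Using an unbounded scaling variable in place of a large constant is due to Freund et al. [7]. Our construction applies these ideas to the whole primal-dual system with a single polynomial multiplier.

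In a game, the vectors $x^{(j)}$ and $y^{(j)}$ of a solution are nonnegative. We read a behavioral profile from them as from a lexicographic probability system [2].

**Definition 3** (Decoding). *At an information set $I$ of Player 1 with parent $\sigma$, take the least $j$ with $x^{(j)}[\sigma]>0$, and play each action $a$ with probability $x^{(j)}[Ia]/x^{(j)}[\sigma]$. If there is no such $j$, play uniformly. Do the same for Player 2.*

We call $\mathcal L_K$ *exact* if both of the following hold.

1. The pairs $(x^{(0)},y^{(0)})$ of its solutions are precisely the sequence-form limit points of equilibria of $\Gamma(\epsilon)$. In particular, $\mathcal L_K$ is feasible.
2. Every solution decodes to a limit, in behavioral strategies, of equilibria of $\Gamma(\epsilon)$.

**4.2 One-sided QPEs as ordinary linear programs.** For the one-sided perturbation, $\mathcal L_K$ consists of $t^{(0)}=1$ and the following constraints for $j=0,\dots,K$. Terms with a negative superscript are zero.
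$$
\begin{gathered}
F_1x^{(j)}=t^{(j)}f_1,\qquad x^{(j)}\ge0,\qquad s^{(j)}=A^\top x^{(j)}-F_2^\top v^{(j)}\ge0,\\
F_2y^{(j)}=t^{(j)}f_2,\qquad y^{(j)}[\sigma]\ge t^{(j-|\sigma|)}\ \ (\sigma\ne\varnothing),\qquad F_1^\top u^{(j)}\ge Ay^{(j)},\\
f_1^\top u^{(j)}=f_2^\top v^{(j)}+\sum_{\sigma\ne\varnothing}s^{(j-|\sigma|)}[\sigma].
\end{gathered}
$$
Block $j=0$ is the usual description of Nash equilibrium.

**Theorem 1.** *For the one-sided perturbation, $\mathcal L_{d_2}$ is exact. In particular, every solution decodes to a one-sided QPE.*

In Figure 1 with $\theta=0$, block $j=1$ forces the machine to play bottom. With $\theta>0$, it is feasible exactly when $t^{(1)}\ge(1+\theta)/\theta$. This is the reciprocal of the threshold from the introduction: the program finds the required scale of the trembles by itself.

**4.3 Two-sided refinements.** The same program handles trembles by both players. It then also prescribes refined play at information sets that a player's own strategy avoids.

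**Theorem 2.** *For the QPE perturbation, $\mathcal L_{d_1+d_2-1}$ is exact. For the EFPE perturbation, $\mathcal L_{3n}$ is exact.*

**4.4 General trembling programs and proper equilibrium.** The construction does not rely on game structure. Call a limit point of optimal solutions of (1), as $\epsilon\to0^+$, a *limit solution*.

**Theorem 3.** *Let (1) have $m$ equations, data of degree at most $D$, and an optimal solution for all small $\epsilon>0$.*

*(a) Multiply the objective by $\epsilon^{mD}$, and let $K\ge\kappa:=(3m+1)D$. Then the vectors $z^{(0)}$ of solutions of $\mathcal L_K$ are precisely the limit solutions. Moreover, $z(\epsilon)/t(\epsilon)$ is within $O(\epsilon^{K+1-\kappa})$ of an optimal solution.*

*(b) If $B$ and $b$ are constant, then, with the original objective, the vectors $z^{(0)}$ of solutions of $\mathcal L_D$ are precisely the feasible points that lexicographically maximize $(c^{(0)\top}z,\dots,c^{(D)\top}z)$.*

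Part (a) applies, for example, to the perturbed programs for quasi-proper [9] and extensive-form proper equilibrium [8]. Part (b) expresses lexicographic optimization as one LP, without the data-dependent weights of the classical reduction [21].

Part (b) also reaches normal-form proper equilibrium. We use the following known characterization [22, Section 3.5; 19]. A profile of a zero-sum matrix game is proper if and only if each strategy is *leximin*, that is, it lexicographically maximizes the increasingly sorted list of its payoffs against the opponent's pure strategies.

In a game tree that list is exponentially long. As in other work on properness [15, 24, 11], we replace pure strategies by sequences. Consider the trembling LP
$$
\begin{aligned}
\max\ \ &\sum_{k=1}^{n_2}\epsilon^{k-1}\Big(k\lambda_k-\sum_{\sigma\in\Sigma_2}\mu_k[\sigma]\Big)\\
\text{s.t.}\ \ &F_1x=f_1,\qquad x\ge0,\qquad s=A^\top x-F_2^\top v\ge0,\\
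&\gamma[\varnothing]=f_2^\top v+s[\varnothing],\qquad \gamma[\sigma]=\gamma[\mathrm{par}(\sigma)]+s[\sigma]\quad(\sigma\ne\varnothing),\\
&\mu_k[\sigma]\ge0,\qquad \mu_k[\sigma]\ge\lambda_k-\gamma[\sigma].
\end{aligned}\tag{5}
$$
Slack variables put it in the form (1).

**Theorem 4.** *The vectors $x^{(0)}$ of solutions of $\mathcal L_{n_2-1}$ for (5) are precisely the sequence forms of Player 1's normal-form proper equilibrium strategies.*

**4.5 A second caveat: The order cannot be lowered.** Every leaf of an EFPE-perturbed game has probability $\Omega(\epsilon^{d_1+d_2})$, unless nature excludes it. One might therefore expect order $d_1+d_2$ to suffice for EFPE too. It does not, because the effect of a tremble can pass from one information set to another through indifference conditions, shrinking by a factor of $\epsilon$ each time.

**Theorem 5.** *In each case below, there is a game in which some solution of $\mathcal L_K$ does not decode to the stated refinement.*

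*(a) One-sided QPE, for any $d_2\ge1$ and $K=d_2-1$.*

*(b) QPE, for any $d_1,d_2\ge1$ and $K=d_1+d_2-2$.*

*(c) EFPE, for any $K\ge1$, with $d_1=2$, $d_2=1$, $n=8K+10$, and integer payoffs in $[-3,2]$.*

*In each case, the solution comes from profiles of $\Gamma(\epsilon)$ with gap $O(\epsilon^{K+1})$ whose limit is not the stated refinement.*

The last statement is independent of our formulation. Bernasconi et al. [1] approach an EFPE by solving regularized perturbed games whose error is a sufficiently high power of $\epsilon$. By part (c), any guarantee based on the gap alone needs an exponent linear in the size of the game, even at depth two.

## 5 Computation of refined equilibria

Writing down $\mathcal L_K$ and decoding a solution take polynomially many arithmetic operations and comparisons, regardless of the payoffs. So, even in the real-number model, each refinement in Table 1 reduces to one linear feasibility problem. We may also attach an objective. For example, maximizing $x^{(0)\top}A\bar y$ gives a best response to an opponent model $\bar y$ among all limit strategies.

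Because $\mathcal L_K$ is fixed, first-order methods need no schedule for $\epsilon$. Write it as $E\xi=e$ with $\xi\in C$, where $C$ is a product of lines and half-lines. Starting from $\xi_0=0$, iterate
$$
\xi_{T+1}=\Pi_C\big(\xi_T-\eta E^\top(E\xi_T-e)\big),\qquad \eta=1/\|E\|_F^2 .
$$
The projection clips coordinates at zero. For (3), each step takes $O((K+1)N)$ operations.

Decoding is discontinuous, so we smooth it. Let $d=\max(d_1,d_2)$ and $\delta_T=\|E\xi_T-e\|^{1/d}$. Evaluate the current polynomials $x$ and $y$ at $\delta_T$. At each information set, let $\pi_T$ play actions in proportion to the positive parts of these values, or uniformly if none is positive. If $\delta_T=0$, use Definition 3.

**Corollary 1.** *For each program in Theorems 1, 2, and 4, the iterates converge geometrically to a solution. For Theorems 1 and 2, $\pi_T$ converges geometrically to the decoded equilibrium at every information set, except possibly those of a non-trembling player that this player's limit strategy avoids.*

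The method of [1] converges to an EFPE by tracking a sequence of regularized games over phases of growing length. Corollary 1 uses one fixed problem and gives a geometric rate. The rate depends on the game and can be very slow.

## 6 Conclusions, discussion, and open directions

We showed that the standard trembling-hand refinements of zero-sum games each have one ordinary linear program that is valid for all payoffs. The place where $\epsilon$ enters the trembling program affects only how many blocks the construction needs.

These results have limits. We do not improve worst-case bit complexity, and we have run no experiments. Solutions of $\mathcal L_K$ can be large, and Proposition 1 shows that some growth is unavoidable. Theorems 1 and 2 describe the limits of the standard perturbations, and other perturbations may select other refined equilibria. Finally, Theorem 5 bounds the order of our construction and does not bound the size of every possible formulation. Whether EFPE has a formulation of near-linear size that is valid for all payoffs remains open.

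## A Jets and trembling linear programs

Let $\operatorname{ord}P$ be the least exponent with a nonzero coefficient in $P$, with $\operatorname{ord}0=\infty$. A polynomial, or a rational function without a pole at zero, is nonnegative for all small $\epsilon>0$ exactly when it is zero or its lowest-order coefficient is positive. Truncation preserves this property.

**Proof of Lemma 1.** Since $t^{(0)}=1$, the polynomial $t$ is invertible modulo $\epsilon^{K+1}$, and multiplying by $t$ or its inverse preserves lowest-order terms. Dividing the constraints of $\mathcal L_K$ by $t$ therefore gives a jet.

Conversely, multiply a jet by $t=\sum_{j=0}^K(L\epsilon)^j$ and truncate. The congruences of $\mathcal L_K$ hold. If $P$ is a sign-constrained coordinate of the jet, then for $j\le K$,
$$
(tP)^{(j)}=\sum_{k\le j}L^{j-k}P^{(k)}.
$$
This is zero for $j<\operatorname{ord}P$. Otherwise it is a polynomial in $L$ with positive leading coefficient. A large enough $L$ makes all of these finitely many quantities nonnegative. □

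**Lemma 2.** *Every limit point $\zeta^*$ of solutions of (2), as $\epsilon\to0^+$, is the constant term of a solution of $\mathcal L_K$, for every $K$.*

*Proof.* Minimizing $\|\zeta-\zeta^*\|_\infty$ over solutions $\zeta$ of (2) is an LP with polynomial data. We apply the usual argument of asymptotic linear programming [12]. In standard form, the ranks of its matrices and the feasibility and optimality of each basis depend on the signs of finitely many polynomials. These signs are constant on some interval $(0,\epsilon_0)$. The LP has an optimum for arbitrarily small $\epsilon$, so one basis is optimal on the whole interval.

That basis gives a solution $\zeta(\epsilon)$ and an optimal distance that are rational functions of $\epsilon$. The distance tends to zero along a sequence, and hence as $\epsilon\to0^+$. So, $\zeta$ has no pole at zero and $\zeta(0)=\zeta^*$. Its Taylor polynomial of degree $K$ is a jet, and Lemma 1 applies. □

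The next two lemmas turn jets into exact solutions.

**Lemma 3.** *Let $B$ be constant, $\deg b\le p$, and $\deg c\le q$. Let $(z,w,r)$ be a $K$-jet.*

*(a) If $K=p+q$, truncating $z$ at degree $p$ and $(w,r)$ at degree $q$ gives a solution of (2) for all small $\epsilon>0$.*

*(b) If $p,q\ge1$ and $K=p+q-1$, the same holds after suitably replacing $z^{(p)},w^{(q)},r^{(q)}$.*

*Proof.* We have $z^\top r\equiv b^\top w-c^\top z\equiv0$. Every product $z[i]r[i]$ is nonnegative for small $\epsilon$, so their lowest-order terms cannot cancel. Hence
$$
\operatorname{ord}z[i]+\operatorname{ord}r[i]\ge K+1\qquad(i\in S).\tag{6}
$$

(a) Because $B$ is constant, the truncations satisfy $Bz=b$ and $B^\top w-r=c$ exactly. They satisfy the inequalities for small $\epsilon$. By (6), for each $i\in S$ at least one of $z[i],r[i]$ truncates to zero. This is complementary slackness.

(b) Let $S_1=\{i\in S:\operatorname{ord}z[i]<p\}$ and $S_2=\{i\in S:\operatorname{ord}r[i]<q\}$, and let $S_0$ be the rest of $S$. By (6), $\operatorname{ord}r[i]>q$ on $S_1$ and $\operatorname{ord}z[i]>p$ on $S_2$. In particular, $S_1$ and $S_2$ are disjoint. Consider the ordinary LP
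$$
\max\ c^{(q)\top}z'\quad\text{s.t.}\quad Bz'=b^{(p)},\quad z'[i]=0\ \ (i\in S_2),\quad z'[i]\ge0\ \ (i\in S_0).
$$
Its dual requires $r'=B^\top w'-c^{(q)}$ to be nonnegative on $S_0$ and zero outside $S_0\cup S_2$. The point $z^{(p)}$ is primal feasible and $w^{(q)}$ is dual feasible. So, there is an optimal triple $(z',w',r')$, and it is complementary on $S_0$.

Substitute this triple for $(z^{(p)},w^{(q)},r^{(q)})$ in the truncations. The primal and dual equations still hold exactly. On $S_1$, the new $z[i]$ is positive for small $\epsilon$ and the new $r[i]$ is zero. On $S_2$ the roles are reversed. On $S_0$ they equal $\epsilon^pz'[i]$ and $\epsilon^qr'[i]$, which are nonnegative with product zero. Thus (2) holds. □

**Lemma 4.** *Write the equations of (2) as $M(\epsilon)\zeta=h(\epsilon)$. Suppose that (2) is solvable for all small $\epsilon>0$ and that all minors of $M$ have degree at most $\kappa$. Then every $K$-jet $\hat\zeta(\epsilon)$ is within $O(\epsilon^{K+1-\kappa})$ of a solution of (2).*

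*Proof.* We use a proximity argument in the style of [3]. We have $M\hat\zeta=h+e$ with $e=O(\epsilon^{K+1})$. Fix a small $\epsilon$ at which $\hat\zeta$ satisfies the inequalities, and let $\zeta$ solve (2). Then $(\zeta-\hat\zeta,1)$ lies in the kernel of $[M\mid e]$.

Every vector in a subspace is a sum of nonzero vectors of minimal support in that subspace, each agreeing with it in sign wherever the summand is nonzero [20]. Decompose $(\zeta-\hat\zeta,1)$ in this way. Keep the summands whose last coordinate is nonzero, and call their sum $(\delta,1)$. Then $M\delta=-e$, and each coordinate of $\hat\zeta+\delta$ lies between the corresponding coordinates of $\hat\zeta$ and $\zeta$. So, $\hat\zeta+\delta$ solves (2).

The vector $\delta$ is a convex combination of solutions of $M\delta'=-e$ that, by minimality, are supported on linearly independent columns. Every minor of $M$ is $O(1)$, and every minor that is not identically zero has magnitude $\Omega(\epsilon^\kappa)$. Cramer's rule gives $\delta'=O(\epsilon^{K+1-\kappa})$, uniformly over the finitely many supports. □

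**Proof of Theorem 3.** We first bound the dual solutions. The optimal face of the dual of (1) contains a minimal face, which is the solution set of a subsystem of $B^\top w=c$. By Cramer's rule it contains a point of norm $O(\epsilon^{-mD}\|c(\epsilon)\|)$, or $O(\|c(\epsilon)\|)$ if $B$ is constant. So, under the conventions of either part, there are bounded dual optimal solutions. Passing to a subsequence and applying Lemma 2 shows that every limit solution occurs as $z^{(0)}$.

(a) The nonconstant entries of $M$ lie in three places. Those in the $m$ rows of $Bz=b$ and those in the $m$ columns of $w$ have degree at most $D$. The others lie in the single row $b^\top w=c^\top z$ and have degree at most $(m+1)D$. Thus every minor has degree at most $(3m+1)D$. Lemmas 1 and 4 give the stated estimate, which implies that $z^{(0)}$ is a limit solution.

(b) By Lemmas 1 and 3(a) with $p=0$, every $z^{(0)}$ is optimal for all small $\epsilon$. Comparing it with any feasible point shows that it is a lexicographic maximizer.

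The feasible region has finitely many faces, so some point is optimal along a sequence $\epsilon\to0^+$. That point is a limit solution, and hence $\mathcal L_D$ is feasible. All lexicographic maximizers have the same objective polynomial as $z^{(0)}$. So, they are all limit solutions, and they all occur. □

## B Exactness for perturbed games

**Lemma 5.** *For small $\epsilon$, every profile $(x,y)$ of $\Gamma(\epsilon)$ extends to a solution of the first two lines of (4) for which the two sides of the last line differ by the gap. The extensions are uniformly bounded. If the profile is polynomial in $\epsilon$, the extension can be chosen rational in $\epsilon$.*

*Proof.* Let $(u,s_1)$ and $(v,s_2)$ be optimal dual solutions of the two best-response LPs. Strong duality gives the statement about the gap. Let $x^\circ>0$ be the sequence form of uniform play. Then
$$
s_1^\top(R_1x^\circ-\ell_1)=(f_1^\top u-\ell_1^\top s_1)-x^{\circ\top}Ay .
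$$
The right side is a difference of expected payoffs, and $R_1x^\circ-\ell_1\to x^\circ$. So, $s_1\ge0$ is bounded. Since $F_1$ has full row rank, $u$ is bounded too. The argument for $(v,s_2)$ is symmetric. For a polynomial profile, use bases that are optimal for all small $\epsilon$, as in Lemma 2. □

**Lemma 6.** *Suppose that Player 1 trembles and $K\ge d_1-1$. For any solution of $\mathcal L_K$, the index $j$ in Definition 3 exists and is less than $d_1$. If $\hat x$ is Player 1's part of the corresponding jet, then any strategies $\tilde x(\epsilon)=\hat x(\epsilon)+O(\epsilon^{d_1})$ converge behaviorally to the decoded strategy. The same holds for Player 2, with $d_2$ in place of $d_1$.*

*Proof.* In $\mathcal L_K$ we have $t=x[\varnothing]=g[\varnothing]$. For $\sigma\ne\varnothing$, depending on the perturbation,
$$
x[\sigma]\equiv g[\sigma]+t\,\epsilon^{|\sigma|}\qquad\text{or}\qquad x[\sigma]\equiv g[\sigma]+\epsilon\,x[\mathrm{par}(\sigma)].
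$$
By induction, $x$ has nonnegative coefficients, and $x^{(|\sigma|)}[\sigma]\ge1$ whenever $|\sigma|\le K$.

Let $\sigma$ be the parent of $I$. Then $j=\operatorname{ord}x[\sigma]\le|\sigma|<d_1$. The polynomials $x[Ia]$ sum to $x[\sigma]$, so they have order at least $j$. Division by $t$ preserves lowest-order terms, and therefore
$$
\tilde x(\epsilon)[Ia]=\epsilon^j\big(x^{(j)}[Ia]+O(\epsilon)\big).
$$
Normalizing over $a$ proves the claim. For Player 2, the dual slack $R_2y-t\ell_2$ takes the place of $g$. □

**Proof of Theorems 1 and 2.** By Lemma 5, every sequence-form limit point of equilibria extends to a limit point of solutions of (4). By Lemma 2 it occurs as $(x^{(0)},y^{(0)})$.

Conversely, take a solution of $\mathcal L_K$, and let $(\hat x,\hat y)$ be the strategy part of its jet.

*One-sided QPE.* Lemma 3(a), with $p=0$ and $q=d_2$, shows that $(x^{(0)},\hat y(\epsilon))$ is an equilibrium of $\Gamma(\epsilon)$ for all small $\epsilon$. The machine's decoded strategy has sequence form $x^{(0)}$, so it can be used unchanged in all of these equilibria.

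*QPE.* Lemma 3(b), with $p=d_1$ and $q=d_2$, gives equilibria of the form $(\hat x+O(\epsilon^{d_1}),\ \hat y+O(\epsilon^{d_2}))$.

*EFPE.* The entries of $M$ have degree at most one. Only $n$ primal rows and $n$ dual rows can contain $\epsilon$, so we may take $\kappa=2n$. Lemma 4 gives equilibria $(\hat x,\hat y)+O(\epsilon^{n+1})$, and $d_1,d_2\le n$.

In each case the equilibria converge in sequence form to $(x^{(0)},y^{(0)})$. By Lemma 6 they converge behaviorally to the decoded profile. □

**Proof of Corollary 1.** The first claim is the standard error-bound argument [13]. Let $Z\ne\emptyset$ be the solution set and $\rho_T=\|E\xi_T-e\|$. For any $\xi\in Z$, nonexpansiveness of the projection gives
$$
\|\xi_{T+1}-\xi\|^2\le\|\xi_T-\xi\|^2-2\eta\rho_T^2+\eta^2\|E\|_F^2\rho_T^2=\|\xi_T-\xi\|^2-\eta\rho_T^2 .
$$
Hoffman's bound [10] gives a constant $H$ with $\operatorname{dist}(\xi',Z)\le H\|E\xi'-e\|$ for all $\xi'\in C$. So, $\operatorname{dist}(\xi_T,Z)^2$ shrinks by a factor of at most $1-\eta/H^2$ per step, and $\rho_T$ decays geometrically.

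All iterates after time $T$ stay within $\operatorname{dist}(\xi_T,Z)$ of the point of $Z$ nearest to $\xi_T$. Hence they converge to some $\xi^*\in Z$, with $\|\xi_T-\xi^*\|\le2H\rho_T$.

At each information set covered by the statement, the decoding index $j$ of $\xi^*$ is less than $d$. This follows from Lemma 6 for a trembling player, and $j=0$ otherwise. Let $x$ be Player 1's polynomial in $\xi^*$. Since $\rho_T=\delta_T^d$, the value that $\pi_T$ uses for $Ia$ is
$$
x(\delta_T)[Ia]+O(\delta_T^d)=\delta_T^{\,j}\big(x^{(j)}[Ia]+O(\delta_T)\big).
$$
Taking positive parts and normalizing leaves an error of $O(\delta_T)$. Player 2 is symmetric. If $\delta_T=0$, then $\xi_T=\xi^*$. □

## C Proper strategies

For $\sigma\in\Sigma_2$, let
$$
h_\sigma(x)=\min\{x^\top Ay:\ y\text{ pure},\ y[\sigma]=1\}.
$$

**Lemma 7.** *A strategy is leximin for the list $(h_\sigma(x))_{\sigma\in\Sigma_2}$ if and only if it is leximin for its payoffs against all pure strategies.*

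*Proof.* Both kinds of maximizers exist by compactness. Let $x$ be of the first kind and $x'$ of the second. Put $U(y)=x^\top Ay$ and $\Delta(y)=(x'-x)^\top Ay$. It suffices to show that $\Delta$ vanishes on pure strategies, since both lists then agree for $x$ and $x'$. Suppose it does not, and let $x_\tau=x+\tau(x'-x)$.

*Step 1.* Define
$$
\varphi(\tau)=\min\{U(y)+\tau\Delta(y):\ y\text{ pure},\ \Delta(y)\ne0\}.
$$
All other payoffs are constant along the segment. Optimality of $x'$ therefore gives $\varphi(\tau)\le\varphi(1)$ on $[0,1]$. The function $\varphi$ is concave and has no flat piece, so its right derivative at zero is positive. With $\lambda=\varphi(0)$, we conclude that:

- $\Delta(y)=0$ for every pure $y$ with $U(y)<\lambda$;
- $\Delta(y)\ge0$ for every pure $y$ with $U(y)=\lambda$;
- some pure $\bar y$ has $U(\bar y)=\lambda$ and $\Delta(\bar y)>0$.

*Step 2.* Move from $x$ to $x_\tau$ for small $\tau>0$. Entries $h_\sigma$ below $\lambda$ are unchanged, entries equal to $\lambda$ do not decrease, and entries above $\lambda$ stay above it. Since $x$ is leximin for this list, no entry equal to $\lambda$ increases.

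Every sequence $\sigma$ played by $\bar y$ has $h_\sigma(x)\le\lambda$. So, there is a pure $y^\sigma$ that plays $\sigma$ and satisfies $U(y^\sigma)=h_\sigma(x)$ and $\Delta(y^\sigma)=0$.

*Step 3.* Let $\Delta_I$ be the part of the linear form $\Delta$ that involves sequences at or below $I$. Suppose $\bar y$ plays $Ia$, with parent $\sigma$. Both $y^\sigma$ and $y^{Ia}$ play $\sigma$, so we may exchange their parts at and below $I$. This turns $y^\sigma$ into a pure strategy $y'$ that plays $Ia$, and $y^{Ia}$ into a pure strategy $y''$ that plays $\sigma$. Moreover, $y'+y''=y^\sigma+y^{Ia}$.

We have $U(y')\ge h_{Ia}(x)$ and $U(y'')\ge h_\sigma(x)$. The sum of these inequalities is an equality, so both are equalities and both values are at most $\lambda$. By Step 1, $\Delta(y')$ and $\Delta(y'')$ are nonnegative. Their sum is zero, so $\Delta(y')=0=\Delta(y^\sigma)$. Therefore
$$
\Delta_I(y^\sigma)=\Delta_I(y^{Ia}).
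$$

The right side is the coefficient of $Ia$ in $\Delta$, plus the sum of $\Delta_J(y^{Ia})$ over information sets $J$ with parent $Ia$. Induction from the leaves now gives $\Delta_I(y^{\mathrm{par}(I)})=\Delta_I(\bar y)$ whenever $\bar y$ plays $\mathrm{par}(I)$. Summing over the information sets with parent $\varnothing$, and adding the common term for $\varnothing$, yields $\Delta(\bar y)=\Delta(y^\varnothing)=0$. This contradicts Step 1. □

**Proof of Theorem 4.** Fix $x$. For any feasible choice of the other variables in (5), and any pure $y$ that plays $\sigma$,
$$
x^\top Ay=f_2^\top v+s^\top y\ge\gamma[\sigma].
$$
Thus $\gamma[\sigma]\le h_\sigma(x)$.

Now choose $v$ by backward induction as Player 2's best-response values. Then $s\ge0$, $s[\varnothing]=0$, and every information set has an action with zero slack. The strategy that follows $\sigma$ and otherwise uses such actions has payoff $\gamma[\sigma]$. So, this $v$ attains $\gamma[\sigma]=h_\sigma(x)$ for all $\sigma$ at once.

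For fixed $\gamma$, the largest feasible value of $k\lambda_k-\sum_\sigma\mu_k[\sigma]$ is the sum of the $k$ smallest entries of $\gamma$ [17]. Hence the lexicographic maximizers of the objective coefficients in (5) project precisely onto the strategies that are leximin for $(h_\sigma)_\sigma$. It also follows that (5) has an optimum for every $\epsilon>0$. Theorem 3(b), Lemma 7, and the characterization in Section 4.4 complete the proof. □

## D The examples of Theorem 5

Consider a polynomial profile of $\Gamma(\epsilon)$ with gap $O(\epsilon^{K+1})$. By Lemma 5, its truncation extends to a $K$-jet. By Lemma 1, that jet comes from a solution of $\mathcal L_K$ with the same lowest-order terms. It therefore suffices to exhibit suitable profiles.

**Parts (a) and (b).** Consider the following perfect-information game. Player 1 has $d_1-1$ successive opportunities to stop with payoff $3$. Player 2 then has $d_2$ successive opportunities to stop with payoff $0$. If nobody stops, Player 1 chooses *good*, with payoff $2$, or *bad*, with payoff $1$.

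For (b), let both players continue with probability $\epsilon$ at each opportunity, and let Player 1 choose *bad* with probability $1-\epsilon$. This profile is feasible for $\epsilon\le1/2$. Each player's probability of never stopping is at its lower bound, as it is in a best response. The only available gain is to shift probability from *bad* to *good*. So, the gap is at most $\epsilon^{d_1+d_2-1}=\epsilon^{K+1}$.

Since $K\ge d_1-1$, the decoded strategy chooses *bad* with probability one, as does the limit. The profile is not subgame perfect, and hence it is not a QPE.

For (a), take $d_1=1$, keep Player 2's strategy, and let the machine always choose *bad*. The gap is $\epsilon^{d_2}$. However, *good* is the only best response to any fully mixed strategy, so every one-sided QPE chooses it.

**Part (c).** Nature draws $k\in\{0,\dots,K\}$ and $\nu\in\{0,1\}$ uniformly and independently. Player 1 observes only $k$, chooses $\alpha\in\{-1,1\}$, and then chooses $\omega\in\{0,1\}$. Player 2 observes only $k+\nu$ and chooses $\beta\in\{-1,1\}$. When $k+\nu=0$, Player 2 does not move and we set $\beta=1$. The payoff is
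$$
2\alpha\beta\quad\text{if }\nu=0,\qquad\qquad-\omega(\alpha\beta+2)\quad\text{if }\nu=1 .
$$
There are $6(K+1)+2(K+1)+2=8K+10$ sequences.

Let $p_k$ and $q_k$ be the means of $\alpha$ and $\beta$ when the respective player observes $k$, with $q_0=1$. In $\Gamma(\epsilon)$, the means that the players control range over $[-\chi,\chi]$, where $\chi=1-2\epsilon$.

Choosing $\omega=1$ strictly lowers Player 1's payoff. So, in any best response it has probability exactly $\epsilon$ after every $(k,\alpha)$. With that choice fixed, the expected payoff is, up to a positive factor and an additive constant,
$$
\sum_{k=0}^K p_k\,(2q_k-\epsilon q_{k+1}).
$$
Consider the profile
$$
p_k=\chi(\epsilon/2)^k\quad(0\le k\le K),\qquad q_k=\chi(\epsilon/2)^{K+1-k}\quad(1\le k\le K+1).
$$
For $1\le k\le K$, the coefficient $2q_k-\epsilon q_{k+1}$ of $p_k$ vanishes, and so does the coefficient $2p_k-\epsilon p_{k-1}$ of $q_k$. The coefficient of $p_0$ is positive, and that of $q_{K+1}$ is $-\epsilon p_K<0$. Both of these variables are at their upper bounds, so the profile is an equilibrium.

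Equilibria of the zero-sum game $\Gamma(\epsilon)$ are interchangeable. Hence every equilibrium strategy of Player 2 is a best response to this strategy of Player 1, and has $q_{K+1}=\chi$. Every EFPE therefore chooses $\beta=1$ after observing $K+1$.

Now negate $q_1,\dots,q_{K+1}$. Player 1 is still best responding. Player 2 loses only through $q_{K+1}$, by an amount $O(\epsilon p_K)=O(\epsilon^{K+1})$. The limit of this profile and the decoded strategy both choose $\beta=-1$ after observing $K+1$. So, neither is an EFPE. □
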